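# How Many Blind Pursuers Are Enough? Tight Capture Times for One-Sided Pursuit-Evasion in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-sided partially observable pursuit-evasion game, a team of blind units chases an equally fast evader who sees them. Value iteration solves any given instance, but it does not say how large a team is needed or how long the pursuit lasts. We answer both questions for grids. On the $d$-dimensional grid of side $n$ with diagonal moves, the optimal expected capture time of $N$ units is
$$\exp\big(\Theta(\ell\, n^{1/\ell})\big),\qquad \ell=1+\Big\lfloor \frac{\log_2 N}{d-1}\Big\rfloor ,$$
for every $d\ge2$ and all $1\le N\le n^{d-1}$, with constants depending only on $d$. It follows that capture in polynomial time is possible exactly when $N=n^{\Omega(1)}$. The same threshold holds without diagonal moves. An arbitrarily small power of the number of vertices also suffices on all abelian Cayley graphs of bounded degree, but not on all graphs of cop number one.

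## 1 Introduction

Horák and Bošanský [1] model robust pursuit as a game on a graph between a pursuer, who controls several units and observes nothing, and an evader, who observes the units. They prove that value iteration converges to the discounted value. Before such a model can be used, one must decide how many units to deploy and over what horizon to plan. The known general answers are far apart. On a square grid, two randomizing units capture the evader eventually, while the obvious fast strategy needs enough units to fill a row.

We determine the whole trade-off between these extremes. Specifically, we show the following.

1. In dimension $d$, each multiplication of the team by $2^{d-1}$ lets the pursuer work on one more length scale (Section 3).
2. The resulting strategy is optimal for every team size, up to a constant factor in the exponent (Section 4).
3. The threshold for polynomial capture time is the same without diagonal moves. Its sufficiency extends to abelian Cayley graphs of bounded degree, but not to general graphs (Section 5).

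The lower bound is the main difficulty. The evader has no advantage in speed, so she cannot count on recovering the time she spends dodging. A sharp bound for large teams also requires her strategy to survive bad luck on any single scale. We meet both requirements with a recursive strategy that adapts its scales to the situation, and we analyze it through negative moments of her distance from the units.

The proofs of three lemmas are given in the Appendix.

### 1.1 Related Work

The algorithm of [1] was developed into more scalable methods for one-sided partially observable stochastic games [2]. These solve individual instances and give no asymptotic bounds on capture time.

The closest work is by Kehagias, Mitsche and Prałat [3,4], who study the same information structure under the name *cops and invisible robber*. They prove that the capture-time game has a value and that the classical cop number suffices for finite expected time. They obtain exact asymptotics for several families, including regular trees, but only bounds for grids. Isler and Karnad [5] show that limited visibility can make the capture time of a single pursuer exponential. The idea of guessing the moves of an informed strategy (Lemma 1) comes from this line of work. Bašić et al. [6] suggest expected capture time under limited visibility as a subject for study. When the evader is blind as well, one unit needs only near-linear time on every graph [7].

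Multiscale strategies appear in the study of a *visible and faster* robber on the grid, both for the robber [8,9] and for the cops [9]. We share with them the idea of bounding the number of nearby units on each scale. Their robbers rely on extra speed, which our evader does not have. Copying the evader's moves while shrinking an offset, as we do in Section 5, is the parallel pursuit of Pshenichnyi [10].

## 2 Capture time

The game is played on a finite connected undirected graph $\mathcal G$ with a loop at every vertex. In each round, the $N$ units and the evader move simultaneously to adjacent vertices. The evader knows all earlier positions. She is captured in the first round $\tau$ in which she shares a vertex with a unit. The pursuer learns nothing before that, so his strategy is a distribution over *trajectories* of his units.

**Definition 1.** The *capture time* is $T(\mathcal G,N)=\inf\sup\mathbb E\tau$. The infimum is over initial positions and strategies of the pursuer, and the supremum is over those of the evader.

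The *strong grid* $\mathcal S_n^d$ and the *Cartesian grid* $\mathcal C_n^d$ both have vertex set $\{1,\dots,n\}^d$. Two vertices are adjacent when their distance is at most one, in the maximum norm $\|\cdot\|$ for $\mathcal S_n^d$ and in $\|\cdot\|_1$ for $\mathcal C_n^d$. All constants below depend only on $d$.

**Theorem 1.** *For every $d\ge2$ there are $c,C>0$ such that the following holds for all sufficiently large $n$ and all $1\le N\le n^{d-1}$. Put $\ell=1+\lfloor\log_2N/(d-1)\rfloor$ and $\Lambda=\ell n^{1/\ell}$. Then*
$$e^{c\Lambda}\le T(\mathcal S_n^d,N)\le e^{C\Lambda}.$$
*Moreover, for every initial position of the units, the evader has an initial distribution and a strategy such that, against every trajectory,*
$$\Pr(\tau\le t)\le(t+1)e^{-c\Lambda}\quad\text{for all }t. \tag{1}$$

Note that $\Lambda\ge\ln n$. The lower bound on $T$ follows from (1) by summing $\Pr(\tau>t)$ and decreasing $c$.

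The theorem also locates the discount factors for which the game of [1] is worth playing. Let $V_\gamma$ be its value, with reward $\gamma^\tau$, for the best initial position and the worst initial belief.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$1-(1-\gamma)e^{C\Lambda}\le V_\gamma\le e^{-c\Lambda}/(1-\gamma).$$

*Proof.* Use $\gamma^\tau\ge1-(1-\gamma)\tau$ and $\mathbb E\gamma^\tau=(1-\gamma)\sum_t\gamma^t\Pr(\tau\le t)$. ∎

## 3 Strategy of the pursuer

An *informed strategy* is a deterministic rule that starts from a fixed position and moves the units in each round after seeing the evader's move in that round.

**Lemma 1.** *Suppose an informed strategy captures every evader within $t$ rounds and produces at most $W$ different trajectories. Then $T(\mathcal G,N)\le W(t+\operatorname{diam}\mathcal G)$.*

*Proof of the upper bound in Theorem 1.* We let the units move in $\mathbb Z^d$. Clamping each coordinate to $[1,n]$ turns their moves into legal ones and preserves capture. Indices of coordinates and of basis vectors $\mathbf e_r$ are read modulo $d$.

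Put $M=n^{1/\ell}$ and $J=(d-1)(\ell-1)$, so that $2^J\le N$. Define
$$w_i=n\ \ (i\le0),\qquad w_i=\big\lceil n/M^{\lceil i/(d-1)\rceil}\big\rceil\ \ (1\le i\le J),\qquad w_i=0\ \ (i>J).$$
These scales satisfy
$$w_i\le2M\max(w_r,1)\qquad\text{for }i<r\le i+d-1. \tag{2}$$
For $1\le i\le J+1$, the *formation* $F_i(y)$ with center $y$ has one unit at $y+\sum_{r=i}^J\pm4w_r\mathbf e_r$ for each choice of signs. For $i\le J$, it consists of the two formations $F_{i+1}(y\pm4w_i\mathbf e_i)$. Formations move rigidly, using two operations on single coordinates.

*Tracking with step $w$.* For $w\ge1$, every $w$ rounds the center chooses the direction toward the evader and keeps it for $w$ rounds. A difference of at most $2w$ then stays at most $2w$ in every round. For $w=0$, the center copies her moves.

*Closing with step $w$.* Two centers on opposite sides of the evader move toward each other. For $w\ge1$, they check every $w$ rounds whether one of them is within $2w$ of her, and stop if so. She cannot pass either center between a failed check and the next check. For $w=0$, they step toward her new coordinate in each round until one of them matches it.

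The strategy has phases $i=1-d,\dots,J$ and starts from $F_1(1,\dots,1)$. Before phase $i$, the active units form $F_{\max(i,1)}(y)$, and for each $r\in\{i,\dots,i+d-1\}$:

- if $r\le0$, then $y_r=1$;
- if $r\ge1$, then $y_r$ is within $2w_r$ of the evader's coordinate $r$.

In phase $i\ge1$, the centers of the two halves lie on opposite sides of the evader in coordinate $i$. They close with step $w_{i+d}$. A half that ends the closing remains active, and the other half stops for good. In phase $i\le0$, the whole formation closes from coordinate value $1$ upward, and the boundary of the grid takes the place of the second half. In both cases, each coordinate $r\in\{i+1,\dots,i+d-1\}$ is tracked with step $w_r$ if $r\ge1$ and held fixed otherwise.

This preserves the invariant. After phase $J$, one unit agrees with the evader in all coordinates.

Phase $i$ lasts at most $4w_i$ rounds. By (2), tracking makes $O(M)$ choices in it, each among at most three options. There are $O(M^2)$ possibilities for the end time and the surviving half. There are $O(\ell)$ phases, so $W=e^{O(\ell M)}$ and $t=O(\ell n)$. Lemma 1 gives $T\le e^{O(\Lambda)}$. ∎

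## 4 Strategy of the evader

Fix a trajectory and interpolate it linearly, so that every unit follows a 1-Lipschitz path $c(t)$ in $(\mathbb R^d,\|\cdot\|)$. We construct a random 1-Lipschitz path, the *runner*, which depends only on the past of these paths. The evader will follow it.

Put $\beta=2^{d-1}$. Fix a real $p\ge1$ and put $\lambda=\varepsilon/p$, where $\varepsilon>0$ is a small constant chosen after all others.

### 4.1 Open frames

The runner will flee at full speed along $d-1$ axes and randomize along the remaining one. Each fleeing direction should halve the bound on the number of units that can reach her.

**Definition 2.** A *frame* is a sequence $(f_1,\dots,f_{d-1})$ of vectors $\pm\mathbf e_r$ on distinct axes. For a point $x$, a time $t$, a *range* $h$ and a *margin* $\rho$, let
$$B_j(x,t;h,\rho)=\{\text{units }c:\ \|c(t)-x\|<h,\ \ \langle c(t)-x,f_r\rangle>-\rho\text{ for all }r\le j\}.$$
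The frame is *$(h,\rho)$-open at level $i$* if $|B_j|<\beta^i2^{-j}$ for $1\le j\le d-1$. The *clearance* $\sigma_i(x,t)$ is the largest $z$ such that some frame is $(z,\lambda z)$-open at level $i$.

We use levels $i\le\ell$ only. For $1\le i\le\ell$ the clearance is finite and continuous, since it is obtained from finitely many continuous functions by maxima, minima and order statistics. It is at least the distance to the nearest unit.

Since the units are 1-Lipschitz, for every $\theta\ge0$ and every $x'$,
$$B_j\Big(x',t+\theta;\ h-\theta-\|x'-x\|,\ \rho-\theta+\min_{r\le j}\langle x'-x,f_r\rangle\Big)\subseteq B_j(x,t;h,\rho). \tag{3}$$
Thus running at full speed along the vectors of a frame uses up range but no margin. We measure danger by
$$\Phi_i=\sum_{j=1}^i(\lambda^j\sigma_j)^{-p},$$
evaluated at the runner's current position and time.

### 4.2 Running past the units

A *task* started at position $x_0$ and time $t_0$ consists of a direction $v\in\{\pm1\}^d$, an *allowance* $D>0$ and a finite *deadline* $t_1\ge t_0$. The deadline is determined by the trajectory and the history up to $t_0$, but it need only be announced when it arrives. The *nominal path* is $x(t)=x_0+(t-t_0)v$.

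Let $S$ be the set of units with $\|c(t)-x(t)\|<25D$ for some $t\in[t_0,t_1]$. The task is *admissible at level $i$* if $|S|<\beta^i$ and $\Phi_i<\infty$ at its start. Define $\delta$ by $(1+\delta)^{4d}=33/32$.

**Proposition 1.** *There are a constant $K$ and procedures $\mathrm{Run}_i$, $0\le i\le\ell$, that terminate almost surely on every task admissible at level $i$. Conditionally on the history at the start, they satisfy the following.*

*(a) There is a random loss $X\in[0,D]$ with $\mathbb Ee^{pX/D}\le1+\delta$ such that the runner stays within $X$ of $x(t)$ and finishes at a time in $[t_1,t_1+X]$.*

*(b) $\mathbb E\,\Phi_i(\mathrm{end})\le(\lambda^iD)^{-p}$.*

*(c) The least distance $\Delta$ between the runner and a unit during the procedure satisfies*
$$\mathbb E\Delta^{-p}\le K^{ip}\big(\Phi_i(\mathrm{start})+(\lambda^iD)^{-p}\big).$$

The bound in (b) does not depend on the starting position. This is what lets the runner recover from bad luck.

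*Proof.* $\mathrm{Run}_0$ follows the nominal path until the deadline. Then $X=0$ and $\Delta\ge25D$, so all three claims hold.

Let $i\ge1$. A *call* means a use of $\mathrm{Run}_{i-1}$, and openness refers to level $i$. We use the constants $A=20d^2$, then a large $L$, and then a large $C_1$. Put $\kappa=C_1\lambda$.

The procedure makes *attempts* $k=0,1,\dots$. At the start of attempt $k$, set
$$D_k=(1-\kappa)^kD,\qquad z=z_k=\min(\sigma_i,D_k),\qquad a=\frac{\lambda z}{100d},\qquad b=4\lambda D_k .$$

**The subroutine $\mathrm{Shake}(h,s)$.** It starts with an $(h,\lambda z)$-open frame $(f_1,\dots,f_{d-1})$ and a length $s\ge\lambda z$. Number the axes so that $f_j=\pm\mathbf e_j$. The *current parameters* are $(h-2\theta,\lambda z-\xi)$, where $\theta$ is the time spent in the subroutine and $\xi$ is the total loss of its calls.

There are stages $r=d,d-1,\dots,2$. Stage $r$ needs a frame that begins with $f_1,\dots,f_{r-1}$, avoids axis $r$, and is open with the current parameters. If there is none, the subroutine *fails*. Otherwise let $f$ be the sum of the vectors of this frame, put $s_r=A^{r-1}s$, and draw $U$ uniformly from $[0,s_r]$. Make two calls with allowance $a$:

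- one in direction $f+\mathbf e_r$, of nominal duration $U$;
- one in direction $f-\mathbf e_r$, of nominal duration $s_r-U$.

After stage 2, the subroutine *succeeds* if some frame is $(20D,s)$-open, and fails otherwise.

**An attempt.** It has four steps. A failure in step 1 or 2 starts the next attempt immediately.

1. *Restore the range.* Perform $\mathrm{Shake}(z,\lambda z)$.
2. *Restore the margin.* Perform $\mathrm{Shake}(20D,s')$ with $s'=(2d(L+1)+26)b$.
3. *Jump.* Draw $U_1,\dots,U_d$ independently and uniformly from $[0,Lb]$. For each $r$, make a call with allowance $b$ and nominal duration $U_r$, in the direction obtained from $v$ by reversing coordinate $r$.
4. *Cruise.* Make a call in direction $v$ with allowance $b$, and let $y(t)$ be its nominal path. Its deadline is the first time at which one of the following holds:
   - (i) $t\ge t_1$;
   - (ii) $\sigma_i(y(t),t)\le16D_k$;
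   - (iii) at least $\beta^{i-1}$ different units have been at distance at most $25b$ from the nominal position during this cruise.

If (i) holds at that deadline, the procedure ends when the call ends. Otherwise the next attempt starts. The deadline of a cruise, and whether the cruise is the last one, do not depend on the random choices made during it.

**Time and deviation.** Steps 1–3 take time $O(\lambda D_k)$, and a cruise has loss at most $b$. For large $C_1$, attempt $k$ therefore adds at most $\kappa D_k$ both to the deviation from $x(t)$ and to the time spent after $t_1$. Over $\nu$ attempts, both totals are at most
$$X:=D\big(1-(1-\kappa)^\nu\big)\le\min(D,\kappa\nu D). \tag{4}$$
It follows that every unit at distance less than $20D$ from the runner belongs to $S$. Indeed, its distance from $x(t)$ is less than $21D$. If $t>t_1$, its distance from $x(t_1)$ at time $t_1$ was less than $23D$. The same holds with $y(t)$ in place of the runner.

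**All calls are admissible.** In a shake, (3) shows that the frame of a stage is still open with the current parameters after each of its two calls. The margin is at least $\lambda z-2da\ge25a$. The range is at least $h(1-O(\lambda))\ge25a$. By (3) again, every unit that comes closer than $25a$ to the nominal position of a call belongs to $B_{d-1}$ at the start of that call. There are fewer than $\beta^{i-1}$ such units.

At the start of the jump, fewer than $\beta^{i-1}$ units are closer than $s'$. The jump lasts at most $d(L+1)b$, so no other unit can come within $25b$ of a nominal position during it. By (3), some frame is $(17D,26b)$-open after the jump. Hence (ii) and (iii) are false when the cruise starts. Rule (iii) and continuity then give the required count for the cruise.

Finally, $\Phi_{i-1}$ is finite before the first call by assumption. It is almost surely finite before each later call by (b).

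**Each attempt is the last with conditional probability at least $1/8$.** We use two lemmas.

**Lemma 2.** *Given the history at its start, each shake succeeds with probability at least $1/2$.*

**Lemma 3.** *Let $g,m\ge1$ be integers. Consider fewer than $2^{g-1}m$ paths in $\mathbb R^g$, each nonincreasing in every coordinate. Let $Y$ be uniform in an axis-parallel cube of side $R$, and let $\rho>0$.*

*(a) If $g\ge2$, any fixed such path comes within $\rho$ of $Y$ with probability at most $4\rho/R$.*

*(b) With probability $1-O_g(\rho/R)$, the following holds at all times $t$. There are signed basis vectors $f_1,\dots,f_{g-1}$ on distinct axes such that, for each $j$, fewer than $2^{g-1-j}m$ paths satisfy $\langle c(t)-Y,f_r\rangle>-\rho$ for all $r\le j$.*

Reflect the axes so that $v=(1,\dots,1)$, and subtract $tv$ from all positions. In these coordinates every unit's path is nonincreasing and the nominal path of the cruise is a single point $y$. Let $Y$ be the starting point of the jump minus $2(U_1,\dots,U_d)$. Then $Y$ is uniform in a cube of side $2Lb$. Each call of the jump contributes an error of at most $3b$, so $\|y-Y\|\le3db$.

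Apply Lemma 3 to $S$ with $g=d$, $m=\beta^{i-1}$ and $\rho=(3d+26)b$. By part (a) and Markov's inequality, the probability that at least $m$ members of $S$ ever come within $\rho$ of $Y$ is $O(1/L)$. So for large $L$, with probability at least $1/2$, this does not happen and the conclusion of part (b) holds.

In that case some frame is $(20D,26b)$-open at $y$ at every time of the cruise before $t_1$. Neither (ii) nor (iii) can occur before $t_1$, so the attempt is the last. Together with Lemma 2, this proves the claim.

The number $\nu$ of attempts therefore satisfies $\Pr(\nu>k)\le(7/8)^k$. Since $\kappa p=C_1\varepsilon$, a small $\varepsilon$ gives
$$\mathbb Ee^{2\kappa p\nu}\le1+\delta. \tag{5}$$
Claim (a) follows from (4) and (5).

**Proof of (b).** At the deadline of a cruise, continuity gives $\sigma_i(y(t),t)\ge16D_k$. The call ends at most $b$ later, within $2b$ of that point. By (3),
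$$\sigma_i\ge4D_k\quad\text{after every cruise.} \tag{6}$$
Condition on the start of the last cruise and apply the inductive form of (b) to it. With (5) and (6) this gives
$$\mathbb E\,\Phi_i(\mathrm{end})\le2\,\mathbb E(4\lambda^iD_{\nu-1})^{-p}\le2\cdot4^{-p}(1+\delta)(\lambda^iD)^{-p}\le(\lambda^iD)^{-p}.$$

**Proof of (c).** Let $Z_k$ be the total loss of the calls in steps 1 and 2 of attempt $k$, divided by $a$. There are at most $4d$ such calls.

If a shake fails, the frame of its last completed stage is still open with the current parameters. For large $C_1$ its range is at least $(1-\kappa)z_k$, and its margin is at least $\lambda z_k(1-Z_k/(100d))$. If no shake fails, (6) applies. In all cases,
$$z_{k+1}^{-p}\le z_k^{-p}W_k,\qquad W_k=e^{2\kappa p+pZ_k}\ge1 .$$
In particular, all $z_k$ are positive.

Condition on the start of attempt $k$. The inductive form of (a) gives $\mathbb EW_k\le e^{2\kappa p}(1+\delta)^{4d}\le17/16$. Since $W_k\ge1$,
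$$\mathbb E\big[W_k\mathbf 1\{\text{attempt }k\text{ is not the last}\}\big]\le\frac{17}{16}-\frac18=\frac{15}{16}.$$
Consequently,
$$\mathbb E\sum_{k<\nu}z_k^{-p}\le16z_0^{-p}\le16\big(\sigma_i(\mathrm{start})^{-p}+D^{-p}\big). \tag{7}$$

Bound $\Delta^{-p}$ by the sum of the corresponding quantities over all calls, and apply the inductive form of (c) to each call. For every call but the first, the starting value of $\Phi_{i-1}$ is the final value for the preceding call, whose expectation is bounded by (b). Attempt $k$ makes at most $5d$ calls, each with allowance at least $\lambda z_k/(100d)$. Therefore
$$\mathbb E\Delta^{-p}\le K^{(i-1)p}\Big(\Phi_{i-1}(\mathrm{start})+10d\,(100d)^p\,\mathbb E\sum_{k<\nu}(\lambda^iz_k)^{-p}\Big).$$
By (7), claim (c) holds with $K=16000d^2$. ∎

### 4.3 From the runner to a strategy on the grid

*Proof of (1).* Since $N<\beta^\ell$, every task with finite $\Phi_\ell$ is admissible at level $\ell$. Let $C_2$ be a large constant and put $p=n^{1/\ell}/(eC_2)$.

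Suppose first that $p\ge1$. Put $D=n/100$ and $r=D/2^\ell$, so that $r\ge1$. At most $N(3r)^d\le(0.03n)^d$ vertices are closer than $r$ to a unit. The evader and the runner start at any other vertex within $n/4$ of the center. There $\Phi_\ell\le\ell(\lambda^\ell r)^{-p}$.

The runner performs $\mathrm{Run}_\ell$ repeatedly, with allowance $D$, nominal duration $D$, and a direction pointing toward the center in each coordinate. By (a), every run ends within $n/4$ of the center and stays within $n/4+D$ of it. By (b), (c) and Markov's inequality, each run satisfies
$$\Pr(\Delta\le2)\le(\ell+1)\Big(\frac{2K^\ell}{\lambda^\ell r}\Big)^p\le\Big(\frac{C_2\,p}{n^{1/\ell}}\Big)^{\ell p}=e^{-\ell p}.$$

In round $t$, the evader knows the runner's position at time $t-1$. She moves by $\pm1$ toward it in every coordinate, and by induction she ends within distance $1$ of it. Capture in round $t$ therefore requires a unit within distance $2$ of the runner at time $t-1$. Each run lasts at least one round, so $\Pr(\tau\le t)\le(t+1)e^{-\ell p}$. This is (1).

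Suppose now that $p<1$. Then $\Lambda=O(\ell)=O(\ln n)$. The evader stays at a uniformly random vertex, which gives $\Pr(\tau\le t)\le(t+1)N/n^d\le(t+1)/n$. This completes the proof of Theorem 1. ∎

## 5 Other graphs

**Theorem 2.** *Let $\mathcal G$ be $\mathcal C_n^d$, or an undirected Cayley graph of diameter at most $n$ of a finite abelian group with $d$ generators. For $N\ge2d$ and $m=\lfloor\log_{2d}N\rfloor$,*
$$\ln T(\mathcal G,N)=O(mn^{1/m}).$$
*For $d\ge2$, large $n$, $N\le n$ and $m'=1+\lfloor\log_2N\rfloor$,*
$$\ln T(\mathcal C_n^d,N)=\Omega(m'n^{1/m'}).$$

*Proof.* For the upper bound, we give an informed strategy in $\mathbb Z^d$ with Cartesian moves, against an evader who starts within $\|\cdot\|_1$-distance $dn$ of the origin. It transfers to the grid by clamping. It transfers to a Cayley graph by lifting her walk and projecting the units.

Put $w_i=\lceil n^{1-i/m}\rceil$ and $s_i=(4d+4)w_{i-1}$. Before phase $i\in\{1,\dots,m\}$, the active units are at $y+\sum_{r=i}^ms_ro_r$, one for each choice of signed basis vectors $o_r$. The center $y$ is within $(d+2)w_{i-1}$ of the evader.

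In phase $i<m$, place a *marker* by rounding her position down to $w_i\mathbb Z^d$. Every $w_i$ rounds, the marker picks the coordinate in which it differs most from her, and moves in her direction along it for $w_i$ rounds. A distance of at least $dw_i$ cannot grow during such a block, so the distance never exceeds $(d+2)w_i$. In phase $m$, the marker is the evader herself.

Split the active units into $2d$ rigid groups according to $o=o_i$. Let $z$ be the offset of a group's center from the marker, and let $z^\perp$ be its part orthogonal to $o$. Initially $\|z-s_io\|_1\le s_i/2$, so $\langle z,o\rangle\ge\|z^\perp\|_1$.

The group copies the marker's step unless that step is $o$ or zero. In those two cases it reduces $\|z^\perp\|_1$ if this is positive. Otherwise it waits when the step is $o$, and approaches the marker when the step is zero.

These moves preserve the inequality. In every round no $\|z\|_1$ increases and at least one decreases. So within $3ds_i$ rounds some center reaches the marker, and that group remains active. This restores the invariant, or captures the evader if $i=m$. In each phase the marker has $e^{O(n^{1/m})}$ possible paths, and Lemma 1 gives the upper bound.

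For the lower bound, map each position $x$ to $(x_1+x_2,x_1-x_2)$. The images of the units are 1-Lipschitz in the maximum norm. The evader can change the two image coordinates by $\pm1$ independently. The image of the grid contains one parity class of a square of side $\lfloor n/2\rfloor$, and the count in Section 4.3 leaves starting points of both parities. The argument of that section now applies in dimension two. ∎

**Corollary 2.** *Fix $d\ge2$. On both $\mathcal S_n^d$ and $\mathcal C_n^d$, a team of $N(n)$ units has capture time $n^{O(1)}$ if and only if $N(n)=n^{\Omega(1)}$.*

*Proof.* For any $j$, writing $M=n^{1/j}$ gives $jn^{1/j}=(M/\ln M)\ln n$. Apply Theorems 1 and 2, and use that $T$ is nonincreasing in $N$. ∎

A small cop number alone does not give such a conclusion.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there are arbitrarily large graphs, on $V$ vertices, where one informed unit captures the evader but $\Omega(V^{1/2-\eta})$ blind units need expected time $\exp(\Omega(V^{2\eta}))$.*

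*Proof.* Let $H$ be the incidence graph of a projective plane. It is $q$-regular, has $\Theta(q^2)$ vertices and has no cycle of length three or four. Take the strong product of $H$ with a path of $k$ layers, and add an apex adjacent to the whole top layer. An informed unit goes to the apex, steps into the evader's fibre over $H$, and descends while copying her moves in $H$.

Let $N\le q/4$. The evader stays in the bottom layer and starts in an empty fibre. A unit whose projection to $H$ differs from hers can reach the fibre of at most one of her neighbours. She moves to a uniformly random neighbour that no such unit can reach.

A unit can then enter her fibre only from the apex. Capture therefore requires her fibre to be occupied in $k$ consecutive rounds. For a fixed trajectory, each of these events has conditional probability at most $N/(q-N)\le1/3$. Hence $\Pr(\tau\le t)\le t3^{-k}$. Since $V=\Theta(q^2k)$, it remains to choose $k=\Theta(V^{2\eta})$. ∎

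## 6 Conclusion

We determined the capture time of the one-sided game on strong grids of every dimension and for all team sizes up to $n^{d-1}$, up to a constant factor in the exponent. Fewer than $2^{d-1}$ units need time $e^{\Theta(n)}$, as one unit does, while any fixed positive power of $n$ gives polynomial time. The same quantity $e^{\Theta(\Lambda)}$ is the effective horizon at which the discounted value changes from nearly zero to nearly one. The pursuer's strategy is explicit and needs no value function.

Two questions are not settled here. For Cartesian grids, our two bounds differ in the base of the logarithm. For general planar graphs, we do not know whether an arbitrarily small power of the number of vertices suffices for polynomial capture time.

## Appendix: Proofs

### A.1 Proof of Lemma 1

The pursuer makes independent trials. In each trial he spends $\operatorname{diam}\mathcal G$ rounds returning to the fixed starting position. He then follows one of the $W$ trajectories, chosen uniformly and padded to length $t$.

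Fix the evader's random choices and all earlier trials. Her move in a round is then a function of the units' earlier positions, so her play against the informed strategy is well defined. That play ends in capture and produces one of the $W$ trajectories. If the blind pursuer draws this trajectory, she makes the same moves and is captured. Each trial thus succeeds with conditional probability at least $1/W$. ∎

### A.2 Proof of Lemma 2

Let $P_0=S$. For $1\le j\le d-2$, let $P_j$ be the set $B_j$ of the initial frame at the start of the shake. Then $|P_j|<\beta^i2^{-j}$. In stage $r$ we halve each $P_j$ with $j\le r-2$, as follows. We also write $s_1=s$.

Let $t^*$ be the starting time of the stage plus $s_r$. Let $\mu$ be a median of the $r$-th coordinates of the current members of $P_j$ at time $t^*$, chosen arbitrarily if $P_j$ is empty. It does not depend on $U$. Let $x^*$ be the runner's $r$-th coordinate at the start of the stage plus $2U-s_r$. This is uniform on an interval of length $2s_r$, so
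$$\Pr\big(|x^*-\mu|<10s_{r-1}\big)\le10/A .$$
There are at most $d^2$ pairs $(r,j)$. With probability at least $1/2$, none of these events occurs in any stage that is performed. We show that the shake then succeeds.

Let $f_{j,r}=\pm\mathbf e_r$ point from $\mu$ to $x^*$. Keep only the members of $P_j$ that are strictly on that side of $\mu$ at time $t^*$. At most half are kept.

The stage ends at most $2a$ after $t^*$, with the runner's $r$-th coordinate within $4a$ of $x^*$. The remaining stages take time at most $3s_{r-1}$. From the end of this stage to the end of the shake, every discarded unit is therefore behind the runner in direction $f_{j,r}$ by at least
$$10s_{r-1}-6a-6s_{r-1}\ge s\ge\lambda z .$$

After stage $r$, put $j=r-2$ and consider the frame
$$(f_1,\dots,f_j,\ f_{j,d},f_{j,d-1},\dots,f_{j,r}).$$
It avoids axis $r-1$.

Suppose $r\ge3$, and use the current parameters. All calls so far have run along $f_1,\dots,f_j$. By (3), the sets $B_1,\dots,B_j$ of this frame are contained in the initial ones. Its later sets are contained in the successive halves of $P_j$. The frame is therefore open, and stage $r-1$ can start.

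Suppose $r=2$. Every unit closer than $20D$ belongs to $S$. With parameters $(20D,s)$, the sets $B_1,\dots,B_{d-1}$ are contained in the successive halves of $P_0=S$. The frame is $(20D,s)$-open, so the shake succeeds. ∎

### A.3 Proof of Lemma 3

(a) Project to the first two coordinates. Any two points of the path are comparable coordinatewise. Hence, on a line $y_1+y_2=\text{const}$, the points within $\rho$ of the path differ in $y_1$ by at most $2\rho$. The sum $y_1+y_2$ ranges over an interval of length $2R$. These points therefore cover area at most $4\rho R$, out of $R^2$.

(b) We use induction on $g$. The claim is trivial if $g=1$ or if there are no paths. Otherwise, the coordinatewise lower median $\mu(t)$ of the paths is itself nonincreasing. By (a), with probability at least $1-4\rho/R$ we have $\|Y-\mu(t)\|\ge\rho$ at all times.

For a signed basis vector $f$, let $Q_f(t)$ be the set of paths with $\langle c(t)-Y,f\rangle>-\rho$. Call this set *small* if it has fewer than $2^{g-2}m$ members. If $\langle Y-\mu(t),f\rangle\ge\rho$, all its members lie strictly on one side of the median, so it is small. On the event above, some $Q_f(t)$ is thus small at every time.

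For fixed $f$, the sets $Q_f(t)$ are nested, because the paths are monotone. The union $Q_f$ of the small ones is therefore small. It depends only on the coordinate of $Y$ along $f$. Condition on that coordinate, and apply the inductive hypothesis to the projections of the paths in $Q_f$ to the other $g-1$ coordinates. With probability $1-O_g(\rho/R)$, its conclusion holds for all $2g$ choices of $f$.

Now, at any time $t$, choose $f_1$ so that $Q_{f_1}(t)$ is small. Take $f_2,\dots,f_{g-1}$ from the inductive conclusion for $Q_{f_1}$. Since $Q_{f_1}(t)\subseteq Q_{f_1}$, all the required bounds hold. ∎
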